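# Dynamics Concentration Beyond the Harmonic Mean: An Entropy Law for Locally Tight Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of random linear nodes with large algebraic connectivity responds like the harmonic mean of its node population. Much less is known when the network is well connected only locally, so that rare clusters of unusual nodes can dominate its transfer matrix $T(s)$. In this paper, we determine the margin $1/\|T(s)\|$ in this regime. We consider i.i.d., possibly multivariable, nodes with bounded inverse dynamics on any weight-balanced graph with Laplacian $L$. As the diagonal of $(I+L)^{-1}$ tends to zero, the margin concentrates at the value of a deterministic worst-case problem, with an error bound independent of the network size $n$. On vertex-transitive graphs, the worst case is taken over harmonic means under altered node distributions of total relative entropy at most $\log n$. On other graphs it has a min–max form. From this law we derive a necessary and sufficient graph condition for the network to behave like the homogeneous harmonic-mean network, on frequency sets where the latter is bounded. For undirected graphs and minimum-phase nodes with a high-frequency positivity property, we also identify the limit of $1/\|T\|_{\mathcal H_\infty}$ and characterize the graph sequences that always inherit stability from the homogeneous network.

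## I. Introduction

Large engineered networks are built from components that differ from one another. Their analysis, however, often assumes identical or proportional nodes, because the network then decouples along the eigenvectors of its Laplacian [1], [2]. It is therefore important to know when heterogeneity averages out, and what happens when it does not.

Min and Mallada [3] modeled the nodes as i.i.d. random transfer functions. They showed that, if the algebraic connectivity $\lambda_2$ grows polynomially in $n$, the transfer matrix approaches a rank-one limit governed by the harmonic mean $\bar g=(\mathbb E g_i^{-1})^{-1}$. They called this *dynamics concentration*, and asked when stability of $\bar g$ implies stability of the network. For bounded inverse dynamics, the hypothesis was later relaxed to $\lambda_2\to\infty$ [4], with stability assumed or obtained from passivity. Averaged and blended dynamics [5], [6] likewise rely on coupling that synchronizes the whole network. Scale-free criteria [7], [8] avoid this requirement, but they are sufficient conditions that every node must meet.

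Many networks are only locally tight. A ring with edge weight $w$ averages over about $\sqrt w$ neighboring nodes, while its $\lambda_2$ stays small until $w$ is of order $n^2$. Most neighborhoods then look typical, but the gain is set by the worst one. This competition is familiar from the Erdős–Rényi law [9] and the optimal fluctuation method [10]. Merkl and Wüthrich [11] analyzed it for the ground state of a self-adjoint operator on $\mathbb R^d$. For non-self-adjoint lattice operators at fixed coupling, Davies [12] showed that all possible configurations contribute to the infinite-volume spectrum.

In this paper, we determine the outcome of this competition on arbitrary balanced graphs, without self-adjointness. We assume bounded inverse node dynamics, and that
$$\delta(L)=\max_i\,[(I+L)^{-1}]_{ii}$$
is small. Let $T_\nu$ be the deterministic network in which node $i$ has the harmonic-mean dynamics of a distribution $\nu_i$ in place of the true distribution $\mu$. On vertex-transitive graphs, our result reads
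$$\frac1{\|T(s)\|}=\inf\Big\{\frac1{\|T_\nu(s)\|}:\ \sum_{i=1}^n \mathrm{KL}(\nu_i\|\mu)\le\log n\Big\}+o(1)\tag{1}$$
in probability as $\delta(L)\to0$. No relation between $\delta(L)$ and $n$ is imposed.

The result has three implications. Firstly, it converts random heterogeneity into a robustness problem with no asymptotic conservatism. Secondly, it identifies exactly the graphs on which the homogeneous harmonic-mean model is correct, at frequencies where that model is bounded. Thirdly, for undirected graphs and the minimum-phase nodes of Section III-C, it answers the stability question of [3] with a necessary and sufficient condition.

Several of our tools come from earlier work. The min–max form for general graphs, and its use to produce disjoint sets, follow the constant-factor estimates for matrices with independent entries in [13], [14]. Covering a rare event by convex sets is a known method [15], [16], and random forests were used for coarse-graining in [17]. The main new step is Lemma 3.2, which provides a covering of negligible entropy on every locally tight graph.

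Section II gives the preliminaries and the problem statement. Section III presents the entropy law and its consequences, Section IV evaluates it in two examples, and Section V concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\underline\sigma$ for the least singular value, and $[n]=\{1,\dots,n\}$. A vector $x\in(\mathbb C^p)^n$ has blocks $x_i$ of norm $|x_i|$, and $\|x\|_\infty=\max_i|x_i|$. An $n\times n$ matrix $M$ acts on such vectors as $M\otimes I_p$. The coordinate projection onto $R\subset[n]$ is $P_R$. Logarithms are natural, and $\xrightarrow{\mathcal P}$ denotes convergence in probability.

## II. Preliminaries

### A. Relative entropy and random forests

We use the following standard facts about the relative entropy $\mathrm{KL}$; see [15] and [18, Ch. 4].

**Lemma 2.1.** *The map $\nu\mapsto\mathrm{KL}(\nu\|\mu)$ is convex, and the following hold.*

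1. *If $\|q(\theta)\|\le B$, then $\|\mathbb E_\nu q-\mathbb E_\mu q\|^2\le2B^2\,\mathrm{KL}(\nu\|\mu)$.*
2. *For bounded real $\varphi$, $\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu\varphi-\log\mathbb E_\mu e^{\varphi}$.*
3. *If $\theta_1,\dots,\theta_n$ are i.i.d. with law $\mu$, and $\nu_i$ is the law of $\theta_i$ given an event $E$ of positive probability, then $\sum_i\mathrm{KL}(\nu_i\|\mu)\le-\log\mathbb P(E)$.*

Throughout, $L$ is a *balanced Laplacian*: $w_{il}=-L_{il}\ge0$ for $i\ne l$, and $L\mathbf 1=L^T\mathbf 1=0$. This includes all undirected graphs. The matrix
$$K_\tau=(I+\tau L)^{-1}=\tau^{-1}\int_0^\infty e^{-t/\tau}e^{-tL}\,dt$$
is doubly stochastic, so $\|K_\tau\|\le1$. Write $K=K_1$ and $\delta=\delta(L)=\max_iK_{ii}$. For $x=Ke_i$ we have $\mathbf 1^Tx=1$ and $K_{ii}=x^T(I+L)x\ge\|x\|^2$. Together with the integral formula, this gives
$$1/n\le\|Ke_i\|^2\le\delta,\qquad (K_\tau)_{ii}\le\delta/\tau\quad(0<\tau\le1).\tag{2}$$

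A *rooted spanning forest* is an acyclic set of directed edges in which each node has at most one outgoing edge. Following the edges from $i$ leads to a root $\pi(i)$.

**Lemma 2.2** (Matrix-forest theorem [19]). *Draw a rooted spanning forest with probability proportional to the product of $\tau w_{il}$ over its edges. Then $\mathbb P(\pi(i)=l)=(K_\tau)_{il}$.*

### B. Problem Statement

Node $i$ has a $p\times p$ transfer matrix $g(s,\theta_i)$, where the types $\theta_i$ are i.i.d. with law $\mu$. We call $(g,\mu)$ a *population*. With scalar coupling dynamics $f(s)$, the transfer matrix of the network is
$$T(s)=\big(\mathrm{diag}\{g^{-1}(s,\theta_i)\}+f(s)L\big)^{-1}.$$
Its *margin* is $\sigma(s)=\underline\sigma(T^{-1}(s))=1/\|T(s)\|$, which vanishes at the poles of $T$.

**Definition.** A *tilt* is a list $\nu=(\nu_1,\dots,\nu_n)$ of type distributions. Its cost is $D(\nu)=\sum_i\mathrm{KL}(\nu_i\|\mu)$, and its support is $\mathrm{supp}\,\nu=\{i:\nu_i\neq\mu\}$. It defines the deterministic network
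$$T_\nu(s)=\big(\mathrm{diag}\{\mathbb E_{\nu_i}g^{-1}(s,\theta)\}+f(s)L\big)^{-1},$$
with margin $\sigma_\nu(s)$.

The trivial tilt gives the homogeneous network $\bar T$, in which every node equals $\bar g$. We will compare $\sigma(s)$ with
$$\sigma^*(s)=\min_{1\le k\le n}\ \max_{U\subset[n],\,|U|<k}\ \inf\{\sigma_\nu(s):\ U\cap\mathrm{supp}\,\nu=\emptyset,\ D(\nu)\le\log k\}.\tag{3}$$
This is the value of a game. An attacker announces $k$, a defender protects fewer than $k$ nodes, and the attacker tilts the remaining nodes at cost at most $\log k$. We also let
$$\sigma^\circ(s)=\inf\{\sigma_\nu(s):D(\nu)\le\log n\}.$$
We call $L$ *vertex-transitive* if the permutations preserving $L$ act transitively on $[n]$.

## III. Dynamics concentration of locally tight networks

We first prove the entropy law at a single frequency. We then extend it to compact sets and to the right half-plane.

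### A. Point-wise convergence in probability

Fix $s$ with $f(s)$ finite and nonzero. Let $q(\theta)=g^{-1}(s,\theta)/f(s)$, and suppose that $\|q(\theta)\|\le B$ for some $B\ge1$. All margins scale with $|f(s)|$, so in the proofs we take $f(s)=1$ and omit $s$. With
$$Q=\mathrm{diag}\{q(\theta_i)\},\qquad \bar Q=\mathbb EQ,\qquad V_\nu=\mathrm{diag}\{\mathbb E_{\nu_i}q\},$$
we have $\sigma=\underline\sigma(L+Q)$ and $\sigma_\nu=\underline\sigma(L+V_\nu)$. Testing with a constant vector shows that all margins lie in $[0,B]$.

The residual $\|(L+Q)x\|$ is sensitive to each individual node. We replace it by a residual in which the network is allowed to average. Let $A=1+2B$ and
$$\Phi(V,x)=\min_u\big\{\|u\|+A\|K((L+V)x-u)\|\big\}.$$

**Lemma 3.1.** *Let $V,V'$ be block diagonal with norm at most $B$.*

1. $\underline\sigma(L+V)\|x\|\le\Phi(V,x)\le\|(L+V)x\|$.
2. $|\Phi(V,x)-\Phi(V',x)|\le\min\{\|(V-V')x\|,\ A\|K(V-V')x\|\}$.
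3. *$\Phi(V,\cdot)$ is a seminorm bounded by $A^2\|\cdot\|$. The function $\Phi(\cdot,x)$ is convex and depends only on the blocks where $x_i\ne0$.*
4. *For every unit vector $x$ and tilt $\nu$,*
$$|\Phi(V_\nu,x)-\Phi(\bar Q,x)|\le B\sqrt{2D(\nu)}\,\min\{\|x\|_\infty,A\sqrt\delta\}.$$

In the next two lemmas, $\epsilon\in(0,\frac12]$ and $\rho=\epsilon/(2B)$. We assume that
$$\delta\le\exp(-C_0/\epsilon^2),\tag{4}$$
where $C_0$ is a sufficiently large constant depending only on $B$ and $p$.

The first of them concerns only the graph. It provides a small family of test vectors that detects the margin of any given choice of nodes. The quantity $\|z\|_\infty^{-2}$ measures the number of nodes over which a unit vector $z$ is spread.

**Lemma 3.2.** *Under (4), there is a random finite set $\mathcal X$ of unit vectors, whose law depends only on $L,B,p,\epsilon$, with the following properties.*

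1. *For all $i\in[n]$ and $m>0$,*
$$\mathbb E\,\#\{z\in\mathcal X:\ z_i\ne0,\ \|z\|_\infty^{-2}\le m\}\le e^{\rho^3m/2}.$$
2. *For each block diagonal $V$ with $\|V\|\le B$, with probability at least $1/2$ some $z\in\mathcal X$ satisfies $\Phi(V,z)\le\underline\sigma(L+V)+\epsilon$.*

By Lemma 3.1, changing the residual of a vector spread over $m$ nodes by $\epsilon$ costs entropy of order at least $\rho^2m$. The entropy $\rho^3m/2$ of the family is a vanishing fraction of this cost. A union bound therefore loses no constant factor, and we obtain matching tail estimates.

**Lemma 3.3.** *Under (4),*
$$\mathbb P(\sigma\le\sigma^*-3\epsilon)\le\epsilon,\qquad\mathbb P(\sigma>\sigma^*+3\epsilon)\le\epsilon.$$
*If $L$ is vertex-transitive, then also $\sigma^\circ\le\sigma^*\le\sigma^\circ+2\epsilon$.*

The three lemmas are proved in the appendix. They yield our main result.

**Theorem 3.4** (Entropy law). *Let $L$ be a balanced Laplacian of any size. Suppose that $f(s)$ is finite and nonzero, and that $\|g^{-1}(s,\theta)/f(s)\|\le B$ for all $\theta$. Then*
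$$\mathbb E\,|\sigma(s)-\sigma^*(s)|\le\frac{C\,|f(s)|}{\sqrt{\log(2/\delta(L))}},$$
*where $C$ depends only on $B$ and $p$. If $L$ is vertex-transitive, the same holds with $\sigma^\circ$ in place of $\sigma^*$.*

*Proof.* Take $\epsilon=(C_0/\log(1/\delta))^{1/2}$. If $\epsilon\le\frac12$, Lemma 3.3 gives $\mathbb E|\sigma-\sigma^*|\le(3+2B)\epsilon$, and $|\sigma^*-\sigma^\circ|\le2\epsilon$ in the transitive case. Otherwise $\delta$ is bounded below, and the claim holds because all margins lie in $[0,B]$. ∎

*Remark.* Some assumption on $\delta$ is needed. For $L=0$ and $q=\pm1$ with equal probability, we have $\sigma=1$ and $\sigma^*=0$ for every $n$.

### B. Uniform convergence in probability

We now fix the population and consider a sequence $L_n$ of balanced Laplacians. Call a compact set $S\subset\mathbb C$ *admissible* if $f$ is continuous and nonzero on $S$, and the functions $g^{-1}(\cdot,\theta)$ are uniformly bounded and equicontinuous on $S$.

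**Corollary 3.5.** *If $S$ is admissible and $\delta(L_n)\to0$, then $\sup_{s\in S}|\sigma_n(s)-\sigma^*_n(s)|\xrightarrow{\mathcal P}0$. For vertex-transitive $L_n$, the same holds with $\sigma_n^\circ$.*

*Proof.* The function $\underline\sigma$ is 1-Lipschitz. Hence $\sigma_n/|f|$, $\sigma_n^*/|f|$ and $\sigma_n^\circ/|f|$ inherit the common modulus of continuity of $g^{-1}(\cdot,\theta)/f$. Apply Theorem 3.4 on a finite net of $S$. ∎

We next ask when the whole transfer matrix is close to $\bar T$. Define
$$\kappa(L)=\max_{1\le k\le n}\ \min_{|U|<k}\ \max\{\|KP_RK\|:\ R\cap U=\emptyset,\ |R|\le1+\log k\}.\tag{5}$$
The norm $\|KP_RK\|$ measures how well the set $R$ retains a signal that diffuses through the graph. Thus $\kappa$ detects whether there are exponentially many disjoint retaining sets, relative to their size. The term $k=1$ shows that $\delta(L)^2\le\kappa(L)$.

**Theorem 3.6.** *Let $S$ be admissible, and suppose that $\limsup_n\sup_{s\in S}\|\bar T_n(s)\|<\infty$. If $\kappa(L_n)\to0$, then*
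$$\sup_{s\in S}\|T_n(s)-\bar T_n(s)\|\xrightarrow{\mathcal P}0.\tag{6}$$
*Conversely, if (6) holds and $g^{-1}(s_0,\theta)$ is not almost surely constant for some $s_0\in S$, then $\kappa(L_n)\to0$.*

*Proof.* Write $\Xi=Q-\bar Q$, $X=(L+Q)^{-1}$ and $\bar X=(L+\bar Q)^{-1}$.

*Sufficiency.* Fix $s\in S$ and $\beta\ge1$. We apply Theorem 3.4 to the $2p\times2p$ blocks
$$\tilde q=\begin{bmatrix}I&\beta(q-\mathbb Eq)\\0&I\end{bmatrix},\qquad\text{for which}\qquad(L+\tilde Q)^{-1}=\begin{bmatrix}K&-\beta K\Xi K\\0&K\end{bmatrix}$$
up to a permutation of coordinates.

Given $k$, let $U$ attain the minimum in (5). Let $\nu$ be a tilt that avoids $U$ and has $D(\nu)\le\log k$. By Lemma 2.1, at most $8B^2\beta^2\log k$ blocks of $V_\nu-\bar Q$ have norm above $1/(2\beta)$. Split their indices into at most $\lceil8B^2\beta^2\rceil$ sets allowed in (5). Since $K$ has nonnegative entries,
$$\|K(V_\nu-\bar Q)K\|\le\frac1{2\beta}+2B\lceil8B^2\beta^2\rceil\kappa(L_n)\le\frac1\beta$$
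for large $n$. The value (3) for $\tilde q$ is therefore at least $1/2$. By Theorem 3.4, $\|K\Xi K\|\le3/\beta$ with probability tending to one. Since $\beta$ is arbitrary, $\|K\Xi K\|\xrightarrow{\mathcal P}0$, and equicontinuity makes this uniform on $S$.

Now
$$\bar X=K\big(I+(I-\bar Q)\bar X\big)=\big(I+\bar X(I-\bar Q)\big)K,$$
so $\|\bar X\Xi\bar X\|\xrightarrow{\mathcal P}0$ uniformly on $S$. The matrix $Y=\bar X\Xi$ is bounded and $\|Y^2\|\xrightarrow{\mathcal P}0$. Hence $(I+Y)^{-1}=(I-Y)(I-Y^2)^{-1}$ is bounded with probability tending to one. The identity $X-\bar X=-(I+Y)^{-1}\bar X\Xi\bar X$ gives (6).

*Necessity.* At $s_0$ we have
$$K\Xi K=-K(L+\bar Q)(X-\bar X)(L+Q)K.$$
The factors $K(L+\bar Q)$ and $(L+Q)K$ have norm at most $2+B$. Since $\Xi$ is bounded, (6) implies $\mathbb E\|K\Xi K\|\to0$. Let $\xi_i$ be a nondegenerate real or imaginary part of a fixed entry of the $i$th block of $\Xi$. As $K$ is real, it suffices to show that
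$$\mathbb E\|K\,\mathrm{diag}\{\xi_i\}K\|\ge\tfrac15\,\mathbb E|\xi_1|\,\kappa(L).\tag{7}$$

Let $k$ attain the maximum in (5), and put $m=\lfloor1+\log k\rfloor$ and $N=\lceil k/m\rceil$. Taking $U$ to be the union of the sets already chosen, we find disjoint sets $R_1,\dots,R_N$ of size at most $m$ with $\|KP_{R_a}K\|\ge\kappa$.

Let $\varepsilon_i$ be independent uniform signs. Since $N2^{1-m}\ge(e/2)^{m-1}/m\ge0.6$, the signs are constant on some $R_a$ with probability at least $1-e^{-0.6}>2/5$. Multiplying each $R_a$ by a further independent sign and using Jensen's inequality gives
$$\mathbb E\|K\,\mathrm{diag}\{\varepsilon_i\}K\|\ge\mathbb E\max_a\|KP_{R_a}\mathrm{diag}\{\varepsilon_i\}K\|\ge\tfrac25\kappa.$$
By symmetrization and Jensen's inequality, the left side of (7) is at least $\frac12\mathbb E|\xi_1|$ times the left side above. ∎

*Remark.* A local feedback $c(s,\theta)$ replaces $g^{-1}$ by $g^{-1}+c$. If the controlled population meets the hypotheses of Theorem 3.6 and $\kappa(L_n)\to0$, the common controller $\mathbb Ec$ therefore produces asymptotically the same transfer matrix on $S$. This confirms a suggestion in [3] for type-dependent controllers.

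### C. Stability

Let $f=1$; scalar coupling dynamics can be absorbed into $g$. Call a population *regular* if it has the following properties.

- Each $g^{-1}(\cdot,\theta)$ is analytic on the closed right half-plane, and all compact subsets of that half-plane are admissible.
- There are $c,r_0>0$ such that $\mathrm{Re}\,[\bar s\,v^*g^{-1}(s,\theta)v]\ge c|s|^2|v|^2$ for all $\theta$ and $v$, whenever $\mathrm{Re}\,s\ge0$ and $|s|\ge r_0$.

The second property holds for $g^{-1}=ms^2+ds+O(1)$, uniformly in $\theta$, with $m\ge0$ and $d$ bounded below by a positive constant. Individual nodes may be unstable. We call $T$ stable if it has no pole with $\mathrm{Re}\,s\ge0$, and set $\|T\|_{\mathcal H_\infty}=\infty$ otherwise.

**Theorem 3.7.** *Let the Laplacians $L_n$ be symmetric.*

1. *If $\delta(L_n)\to0$, then for every regular population,*
$$\|T_n\|_{\mathcal H_\infty}^{-1}-\inf_{\mathrm{Re}\,s\ge0}\sigma_n^*(s)\xrightarrow{\mathcal P}0.$$
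*For vertex-transitive $L_n$, the infimum may be replaced by $\inf_{D(\nu)\le\log n}\|T_\nu\|^{-1}_{\mathcal H_\infty}$.*
2. *We have $\kappa(L_n)\to0$ if and only if, for every regular population with $\limsup_n\|\bar T_n\|_{\mathcal H_\infty}<\infty$, the network $T_n$ is stable with probability tending to one. In that case $\|T_n-\bar T_n\|_{\mathcal H_\infty}\xrightarrow{\mathcal P}0$ for these populations.*

*Proof.* Since $\mathrm{Re}\,[\bar s\,x^*Lx]\ge0$ on the right half-plane, all random and tilted margins there are at least $c|s|$ for $|s|\ge r_0$. They are uniformly bounded at $s=0$. The infima over $s$ can thus be restricted to a fixed half-disc, and part 1 follows from Corollary 3.5.

If $\kappa(L_n)\to0$, apply Theorem 3.6 on a half-disc of radius $r\ge r_0$. Outside it, $\|T_n-\bar T_n\|\le2/(cr)$. As $r$ is arbitrary, we obtain stability and $\mathcal H_\infty$ convergence.

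For the converse, take $g_i^{-1}=s+1+\beta\varepsilon_i$ with uniform signs $\varepsilon_i$, so that $\|\bar T_n\|_{\mathcal H_\infty}=1$. Stability means that $I+L+\beta\,\mathrm{diag}\{\varepsilon_i\}\succ0$. If this has probability tending to one, then so does the same inequality with all signs reversed. Together they give $\|K^{1/2}\mathrm{diag}\{\varepsilon_i\}K^{1/2}\|\le1/\beta$. Since $\beta$ is arbitrary, (7) yields $\kappa(L_n)\to0$. ∎

*Remark.* The hypothesis on $\bar T_n$ involves only the single-node loops $(\bar g^{-1}+\lambda I)^{-1}$ at the eigenvalues $\lambda$ of $L_n$. When $\lambda_2\to\infty$, it reduces to stability of $\bar g$. A zero limit in part 1 means that the network is unstable or has diverging gain, and the theorem does not distinguish these two cases.

## IV. Examples

We first check the graph conditions for symmetric $L$. Let $\lambda_{\rm gr}(m)$ be the minimum of $x^TLx$ over unit vectors with at most $m$ nonzero entries. If $x=Ku$ with $\|u\|=1$, then $x^T(I+L)x\le1$. The vector with entries $(|x_i|-m^{-1/2})_+$ then has at most $m$ nonzero entries and energy at most one. Hence $\|P_RK\|\le\sqrt{|R|/m}+\lambda_{\rm gr}(m)^{-1/2}$, and
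$$\delta\le\frac1{\sqrt m}+\frac1{\sqrt{\lambda_{\rm gr}(m)}},\qquad\sqrt\kappa\le\sqrt{\frac{1+\log n}m}+\frac1{\sqrt{\lambda_{\rm gr}(m)}}.$$
As $n\to\infty$, these bounds cover three cases.

- We always have $\lambda_{\rm gr}(m)\ge\lambda_2(1-m/n)$. So $\lambda_2\to\infty$ implies $\kappa\to0$, which recovers the setting of [4].
- With unit weights and minimum degree $d$, we have $\lambda_{\rm gr}(m)\ge d-m$. So $d\to\infty$ implies $\delta\to0$.
- On a connected graph with edge weights at least $w$, we have $\lambda_{\rm gr}(m)\ge w/m^2$ for $m<n$, by joining a largest entry to a zero entry along at most $m$ edges. So $w\to\infty$ implies $\delta\to0$, and $w/\log^2n\to\infty$ implies $\kappa\to0$.

### A. A sharp threshold in consensus networks

Let $g_i=1/(s+a_i)$ and $f=1$, where the $a_i$ are bounded and real, $\mathbb Ea>0$, and $\mathbb P(a<0)>0$. The convex function $\Lambda(t)=\log\mathbb Ee^{-ta}$ has a unique positive zero $t_*$. Put
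$$J=4\int_0^{\sqrt{t_*}}\sqrt{-\Lambda(y^2)}\,dy.$$
Consider a ring with edge weight $w=(c\log n)^2$. *With probability tending to one, the network is stable if $cJ>1$ and unstable if $cJ<1$.* Here (1) reduces to an optimal fluctuation problem of the type in [10], [11].

At a real $s>\sup|a|$, each margin equals $s$ plus a least eigenvalue. By Theorem 3.4, $\lambda_{\min}(L+\mathrm{diag}\{a_i\})-\lambda^\circ\xrightarrow{\mathcal P}0$, where
$$\lambda^\circ=\inf_{D(\nu)\le\log n}\lambda_{\min}(L+\mathrm{diag}\{v_i\}),\qquad v_i=\mathbb E_{\nu_i}a.$$
A small shift of $a$ shifts $\lambda^\circ$ equally and changes $J$ continuously. It therefore suffices to show that $\lambda^\circ\ge0$ eventually if $cJ>1$, and that $\limsup\lambda^\circ\le0$ if $cJ<1$.

Suppose that a tilt of cost at most $\log n$ has a nonpositive least eigenvalue. Scale its eigenvector $\psi\ge0$ so that $\max_i\psi_i^2=t_*$. By Lemma 2.1(2),
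$$\log n\ge\sum_i\big[w(\psi_{i+1}-\psi_i)^2-\Lambda(\psi_i^2)\big]\ge2\sqrt w\sum_i|\psi_{i+1}-\psi_i|\sqrt{-\Lambda(\psi_i^2)}.$$
The first inequality shows that the increments of $\psi$ tend to zero uniformly. Also $\sum_iv_i\psi_i^2\le0$, so Lemma 2.1(1) gives $\mathbb Ea\,\|\psi\|^2=O(\sqrt{\log n}\,\|\psi\|)$, and hence $\min_i\psi_i\to0$. Both arcs of the ring thus climb from $o(1)$ to $\sqrt{t_*}$. The right side above is then at least $\sqrt w\,(J-o(1))$, which is impossible for large $n$ if $cJ>1$.

If $cJ<1$, let $y$ solve $y''=-y\Lambda'(y^2)$ with $y(0)=\sqrt{t_*}$ and $y'(0)=0$. It satisfies $y'^2=-\Lambda(y^2)$, decays exponentially, and has $\int y^2\Lambda'(y^2)=\int y'^2=J/2$. Index the ring by $-n/2<i\le n/2$, and set $\psi_i=y(i/\sqrt w)$ and $d\nu_i\propto e^{-\psi_i^2a}d\mu$. Then $v_i=-\Lambda'(\psi_i^2)$, the Rayleigh quotient of $\psi$ tends to zero, and for large $n$,
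$$D(\nu)=\sum_i\big[\psi_i^2\Lambda'(\psi_i^2)-\Lambda(\psi_i^2)\big]=\sqrt w\,(J+o(1))<\log n.$$

### B. Inter-area modes in power networks

Take $f=1/s$, scalar generator dynamics of any order, and $N$ areas of $m$ buses each. Let $\Pi$ average within areas, and let
$$L=w(I-\Pi)+\beta\big(I-\mathbf 1\mathbf 1^T/n\big),\qquad n=Nm.$$
Suppose that $\beta>0$ is fixed, $w,m,N\to\infty$, and $(\log N)/m\to\alpha\in(0,\infty)$. The graph is vertex-transitive, with $\lambda_2=\beta$ and $\delta\le1/m+1/w$. Uniformly on admissible sets,
$$\frac1{\|T_n(s)\|}\xrightarrow{\mathcal P}\min\Big\{|\bar g^{-1}(s)|,\ \inf_{\mathrm{KL}(\nu\|\mu)\le\alpha}\Big|\mathbb E_\nu g^{-1}(s,\theta)+\frac\beta s\Big|\Big\}.\tag{8}$$

To see this, average a tilt within each area, which does not increase its cost. A least singular vector $x$ of either network satisfies $\|Lx\|\le2B$, so $\|x-\Pi x\|=O(1/w)$. Also $\|K-K\Pi\|\le1/w$. By Lemma 3.1, averaging changes the margin by $O(1/w)$.

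For the averaged tilt, the margin is determined on the range of $\Pi$, by the matrix $\mathrm{diag}\{v_a+\beta\}-\beta\mathbf 1\mathbf 1^T/N$. Here $v_a$ is the tilted mean of $q$ in area $a$, and $\sum_a|v_a-\mathbb Eq|^2=O(1)$. Up to $o(1)$, this matrix splits along $\mathbf 1$ and $\mathbf 1^\perp$, and its least singular value is $\min\{|\mathbb Eq|,\min_a|v_a+\beta|\}$. It is thus optimal to spend the whole budget on one area. Since $(\log n)/m\to\alpha$, Corollary 3.5 gives (8).

The system-wide frequency mode sees the nominal generation mix. The inter-area modes see the worst mix within relative entropy $\alpha$ of it.

## V. Conclusion

In this paper, we showed that the margin of a locally tight balanced network, with i.i.d. nodes of bounded inverse dynamics, concentrates at a worst case over tilted harmonic means. The admissible tilts are described by an explicit entropy budget. This law determines the graphs on which the homogeneous model is valid and, for regular populations on undirected graphs, those on which stability is inherited from it.

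Several questions remain open. We do not know whether the logarithmic error rate in Theorem 3.4 can be made polynomial. Our proof does not cover unbalanced graphs, or the unbounded sub-Gaussian nodes allowed in [3]. It would also be useful to know when a vanishing margin forces an unstable pole, as it does above the threshold in Section IV-A.

## Appendix

### Proof of Lemma 3.1

The function $y\mapsto\min_u\{\|u\|+A\|K(y-u)\|\}$ is a seminorm bounded by both $\|y\|$ and $A\|Ky\|$. Moreover $K(L+V)=I-K(I-V)$ has norm at most $2+B\le A$. This proves parts 2 and 3, and the upper bound in part 1.

For the lower bound, fix $u$ and let $r=K((L+V)x-u)$. Then $(L+V)(x-r)=u+(I-V)r$. Since $\underline\sigma(L+V)\le B$,
$$\underline\sigma(L+V)\|x\|\le\|u\|+(1+B)\|r\|+B\|r\|=\|u\|+A\|r\|.$$

For part 4, let $\Delta=V_\nu-\bar Q$. Lemma 2.1 gives $\sum_i\|\Delta_i\|^2\le2B^2D(\nu)$. Apply part 2 together with $\|\Delta x\|^2\le\|x\|_\infty^2\sum_i\|\Delta_i\|^2$ and
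$$\|K\Delta x\|\le\sum_i\|Ke_i\|\,\|\Delta_i\|\,|x_i|\le\sqrt\delta\,\Big(\sum_i\|\Delta_i\|^2\Big)^{1/2}.\qquad∎$$

### Proof of Lemma 3.2

Set
$$\eta=\Big(\frac{\epsilon}{200A^2}\Big)^2,\quad\tau=\frac{\eta^2}{16B},\quad M=e^{1/\eta},\quad t=\frac{M^2}\eta,\quad\alpha=\frac\eta M.$$
Let $\mathcal N$ be an $\alpha$-net in the unit ball of $\mathbb C^p$ with $|\mathcal N|\le(3/\alpha)^{2p}$, and let
$$h=\Big\lceil\frac{2\log(4t|\mathcal N|)}{\rho^3\alpha^2}\Big\rceil.$$
For $C_0$ large, (4) implies $\delta\le\tau\eta^2/(4h)$.

**Step 1: Cells.** Draw the forest of Lemma 2.2. By a fixed rule, split each tree into *cells* of exactly $h$ nodes, leaving fewer than $h$ nodes over. For a vector $v$, set $\hat v_i=v_{\pi(i)}$ if $i$ lies in a cell, and $\hat v_i=0$ otherwise. Then $\hat v$ is constant on each cell.

Since $K_\tau$ is doubly stochastic and $I-K_\tau=\tau K_\tau L=\tau LK_\tau$,
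$$\mathbb E\sum_i|v_i-v_{\pi(i)}|^2=2\,\mathrm{Re}\,v^*(I-K_\tau)v\le2\tau\|v\|\min\{\|Lv\|,\|L^Tv\|\}.$$
By (2), the expected sum of $|v_{\pi(i)}|^2$ over the leftover nodes is at most $h\sum_l(K_\tau)_{ll}|v_l|^2\le h\delta\|v\|^2/\tau$. Consequently,
$$\|v\|\le1,\quad\min\{\|Lv\|,\|L^Tv\|\}\le2B\quad\Longrightarrow\quad\mathbb E\|v-\hat v\|\le\eta.\tag{9}$$

**Step 2: The family $\mathcal X$.** For distinct cells $c,c'$, let
$$W_{cc'}=\frac1{2h}\sum_{i\in c,\ l\in c'}(K_{il}+K_{li}).$$
This array is symmetric with row sums at most one. Give each unordered pair of cells an independent exponential clock of rate $W_{cc'}$. Let $H$ be the graph of the pairs whose clocks ring by time $t$.

Consider the vectors $\zeta$ with the following properties, for some $r\ge1$:

- $\zeta$ vanishes outside an $H$-connected set of $r$ cells;
- on each of these cells, $\zeta$ is constant with value in $\mathcal N$;
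- $\|\zeta\|^2\ge\alpha^2hr$.

Let $\mathcal X$ consist of the normalized vectors $z=\zeta/\|\zeta\|$. Each satisfies $\|z\|_\infty^{-2}\ge\alpha^2hr$.

A connected set of $r$ cells containing a given cell is the image of an injective embedding of one of at most $4^{r-1}$ rooted plane trees. Each edge of $H$ has probability at most $tW_{cc'}$. Given the forest, each tree therefore has at most $t^{r-1}$ such embeddings in expectation. The expected count in part 1 is thus at most
$$\sum_{1\le r\le m/(\alpha^2h)}(4t)^{r-1}|\mathcal N|^r\le(4t|\mathcal N|)^{m/(\alpha^2h)}\le e^{\rho^3m/2}.$$

**Step 3: An envelope of the singular vectors.** Fix $V$ and let $\sigma_V=\underline\sigma(L+V)\le B$. Choose unit vectors $x,u$ with $(L+V)x=\sigma_Vu$ and $(L+V)^*u=\sigma_Vx$. Then $\|Lx\|\le2B$ and $\|L^Tu\|\le2B$. Define
$$y=\sigma_Vu+(I-V)x,\qquad a_i=\tfrac12(|x_i|+|u_i|),\qquad b=\tfrac12(a+Ka).$$
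We have $x=Ky$, $|y_i|\le4Ba_i$, $|x_i|\le4b_i$ and $\|b\|\le1$. Since $\|LKa\|=\|a-Ka\|\le2$, (9) applies to $x$, $u$ and $Ka$. Also $|a_i-\hat a_i|\le\frac12(|x_i-\hat x_i|+|u_i-\hat u_i|)$. Hence
$$\mathbb E\|x-\hat x\|\le\eta,\qquad\mathbb E\|b-\hat b\|\le\eta.\tag{10}$$

**Step 4: A partition with small cut.** Let $\omega$ be uniform on $[0,1]$ and independent of everything else. Assign the *level* $\lfloor\eta\log\hat b_c+\omega\rfloor$ to each cell with $\hat b_c>0$. Within a level, $\hat b$ varies by a factor of at most $M$.

The *pieces* are the connected components of $H$ restricted to each level, together with one more piece $R_0=\{i:\hat b_i=0\}$. Write $i\not\sim l$ if $i$ and $l$ lie in different pieces, and let $\mathrm{cut}(v)=\sum_{i\not\sim l}K_{il}v_iv_l$. Summing over ordered pairs of cells,
$$\mathrm{cut}(\hat b)=h\sum_{c\not\sim c'}W_{cc'}\hat b_c\hat b_{c'}.$$

Condition on the forest. Two cells outside $R_0$ receive different levels with probability at most $\eta|\log(\hat b_c/\hat b_{c'})|$. Since
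$$\hat b_c\hat b_{c'}\,|\log(\hat b_c/\hat b_{c'})|\le\tfrac12(\hat b_c^2+\hat b_{c'}^2),$$
such pairs contribute at most $\eta\|\hat b\|^2$ to the expected cut.

For pairs within a level, we use a continuous-time form of the sampling argument in [20]. Condition also on $\omega$, and consider a level with $r$ cells. Let $\Gamma(t')$ be the total rate of the pairs of its cells that lie in different components at time $t'$. Components merge at rate $\Gamma$, fewer than $r$ mergers can occur, and $\Gamma$ is nonincreasing. Therefore
$$t\,\mathbb E\Gamma(t)\le\mathbb E\int_0^t\Gamma(t')\,dt'\le r.$$
This level contributes at most $2hr\max_c\hat b_c^2/t$ to the expected cut. That is at most $2M^2/t=2\eta$ times the squared norm of $\hat b$ on the level.

In total, the conditional expectation of $\mathrm{cut}(\hat b)$ given the forest is at most $3\eta\|\hat b\|^2$. By (10) and Markov's inequality, with probability at least $1/2$,
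$$\|x-\hat x\|\le6\eta,\qquad\|b-\hat b\|\le6\eta,\qquad\mathrm{cut}(\hat b)\le18\eta\|\hat b\|^2.$$
We work on this event, where $\|\hat b\|\le3/2$. The matrix defining the cut is nonnegative and entrywise at most $K$, so its norm is at most one. Hence
$$\mathrm{cut}(b)\le\mathrm{cut}(\hat b)+\|b-\hat b\|(\|b\|+\|\hat b\|)\le56\eta.$$

**Step 5: Localization and rounding.** For each piece $R$, let
$$r_R=K\big((L+V)P_Rx-\sigma_VP_Ru\big)=P_RKy-KP_Ry.$$
Then $\Phi(V,P_Rx)\le\sigma_V\|P_Ru\|+A\|r_R\|$. The $i$th block of $r_R$ is $\sum_{l\notin R}K_{il}y_l$ if $i\in R$, and $-\sum_{l\in R}K_{il}y_l$ otherwise. Thus
$$\sum_R\|r_R\|^2\le2\sum_i\Big(\sum_{l\not\sim i}K_{il}|y_l|\Big)^2\le32B^2\sum_{i\not\sim l}(Ka)_iK_{il}a_l\le128B^2\,\mathrm{cut}(b).$$
By Minkowski's inequality,
$$\Big(\sum_R\Phi(V,P_Rx)^2\Big)^{1/2}\le\sigma_V+85AB\sqrt\eta.\tag{11}$$

For $R\ne R_0$, let $\beta_R=4\max_R\hat b$, so that $|\hat x_i|\le\beta_R$ on $R$. Round $\hat x/\beta_R$ to $\mathcal N$ on each cell of $R$, obtaining a vector $\zeta_R$ supported in $R$. Set $z_R=\beta_R\zeta_R$ if $\|\zeta_R\|^2\ge\alpha^2|R|$, and $z_R=0$ otherwise. Every nonzero $z_R$ is a multiple of an element of $\mathcal X$. In both cases,
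$$\|z_R-P_R\hat x\|\le2\alpha\beta_R\sqrt{|R|}\le8\eta\|P_R\hat b\|.$$
On $R_0$ we have $\hat x=0$, and we set $z_{R_0}=0$. It follows that $(\sum_R\|z_R-P_Rx\|^2)^{1/2}\le18\eta$. By (11) and Lemma 3.1(3), some nonzero $z_R$ satisfies
$$\frac{\Phi(V,z_R)}{\|z_R\|}\le\frac{\sigma_V+85AB\sqrt\eta+18A^2\eta}{1-18\eta}\le\sigma_V+\epsilon.$$
This proves part 2. ∎

### Proof of Lemma 3.3

We begin with two observations.

*Trimming.* Given a tilt $\nu$, set $\nu_i'=\mu$ if $\mathrm{KL}(\nu_i\|\mu)\le\rho^2$, and $\nu_i'=(1-\rho)\nu_i+\rho\mu$ otherwise. Then $\mathrm{supp}\,\nu'\subset\mathrm{supp}\,\nu$, and Lemma 2.1 gives
$$\|V_{\nu'}-V_\nu\|\le\epsilon,\qquad D(\nu')\le(1-\rho)D(\nu),\qquad|\mathrm{supp}\,\nu'|\le D(\nu)/\rho^2.\tag{12}$$

*Sampling.* Let $\mathbb P_\nu=\bigotimes_i\nu_i$, and let $x$ be a unit least singular vector of $L+V_\nu$. By Lemma 3.1, $\sigma\le\sigma_\nu+A\|K(Q-V_\nu)x\|$. Independence and (2) give $\mathbb E_\nu\|K(Q-V_\nu)x\|^2\le B^2\delta$. Hence
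$$\mathbb P_\nu(\sigma>\sigma_\nu+\epsilon)\le A^2B^2\delta/\epsilon^2.\tag{13}$$

**Lower tail.** By (3), for each $k$ there is a set $U_k$ with $|U_k|<k$ such that every tilt of cost at most $\log k$ avoiding $U_k$ has $\sigma_\nu\ge\sigma^*$. The case $k=1$ says that $\underline\sigma(L+\bar Q)\ge\sigma^*$, so for $k>n$ we may take $U_k=[n]$.

For a unit vector $z$, let
$$E_z=\{\Phi(Q,z)\le\sigma^*-2\epsilon\},\qquad\chi(z)=-\log\mathbb P(E_z).$$
Draw $\mathcal X$ independently of the nodes. Applying Lemma 3.2(2) conditionally on $Q$, we get
$$\tfrac12\,\mathbb P(\sigma\le\sigma^*-3\epsilon)\le\mathbb E\sum_{z\in\mathcal X}e^{-\chi(z)}.\tag{14}$$

Suppose that $\ell-1<\chi(z)\le\ell$ for an integer $\ell$. Let $\nu_i$ be the law of $\theta_i$ given $E_z$. Then $D(\nu)\le\ell$ by Lemma 2.1(3), and $\nu_i=\mu$ wherever $z_i=0$. Since $V_\nu=\mathbb E[Q\mid E_z]$, convexity gives $\Phi(V_\nu,z)\le\sigma^*-2\epsilon$. On the other hand, $\Phi(\bar Q,z)\ge\sigma^*$. Lemma 3.1(4) therefore implies
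$$\|z\|_\infty^{-2}\le\frac\ell{\rho^2},\qquad\ell\ge\ell_0:=\frac{2\epsilon^2}{A^2B^2\delta}.$$

The trimmed tilt has cost at most $(1-\rho)\ell$ and satisfies $\sigma_{\nu'}\le\Phi(V_{\nu'},z)\le\sigma^*-\epsilon$. Its support must therefore meet $U_k$ for $k=\lceil e^{(1-\rho)\ell}\rceil$. Thus $z$ is nonzero at some node of a deterministic set of size at most $e^{(1-\rho)\ell}$. By Lemma 3.2(1), the right side of (14) is at most
$$\sum_{\ell\ge\ell_0}e^{(1-\rho)\ell}\,e^{\rho\ell/2}\,e^{1-\ell}\le\frac{e^{1-\rho\ell_0/2}}{1-e^{-\rho/2}}.$$
By (4), this is at most $\epsilon/2$.

**Upper tail.** Let $F=\{\sigma>\sigma^*+3\epsilon\}$, and let $k$ attain the minimum in (3). For every $U$ with $|U|<k$, there is a tilt avoiding $U$ with $D(\nu)\le\log k$ and $\sigma_\nu\le\sigma^*+\epsilon$.

Suppose first that $\log k\le\delta^{-1/2}$, and take $U=\emptyset$. By Lemma 3.1(4) and (4),
$$\underline\sigma(L+\bar Q)\le\sigma_\nu+\sqrt2AB\delta^{1/4}\le\sigma^*+2\epsilon.$$
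Then (13), applied to the trivial tilt, gives $\mathbb P(F)\le\epsilon$.

Now suppose that $\log k>\delta^{-1/2}$, so that $\log k\ge4/\rho$. Put $m=\rho^{-2}\log k$ and $N=\lceil k/m\rceil$. Choose and trim tilts successively, each time taking $U$ to be the union of the previous supports. Since $(N-1)m<k$, we obtain tilts $\nu^1,\dots,\nu^N$ with disjoint supports such that
$$D(\nu^a)\le(1-\rho)\log k,\qquad\sigma_{\nu^a}\le\sigma^*+2\epsilon.$$

The likelihood ratios $Z_a=d\mathbb P_{\nu^a}/d\mathbb P$ are independent under $\mathbb P$. Since $Z\log Z\ge-1/e$,
$$\mathbb E_{\nu^a}(\log Z_a)_+\le D(\nu^a)+1\le(1-3\rho/4)\log k.$$
Markov's inequality gives $\mathbb P_{\nu^a}(Z_a\le k^{1-\rho/2})\ge\rho/4$. Hence
$$\bar Z=\frac1N\sum_aZ_a\,1\{Z_a\le k^{1-\rho/2}\}$$
has mean at least $\rho/4$ and variance at most $k^{1-\rho/2}/N$ under $\mathbb P$. By Chebyshev's inequality and (13),
$$\mathbb P(F)\le\mathbb P\Big(\bar Z<\frac\rho8\Big)+\frac8\rho\,\mathbb E[1_F\bar Z]\le\frac{64\log k}{\rho^4k^{\rho/2}}+\frac{8A^2B^2\delta}{\rho\epsilon^2}.$$
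Under (4), both terms are at most $\epsilon/2$.

**Vertex-transitive graphs.** The inequality $\sigma^\circ\le\sigma^*$ is immediate from (3). For the other inequality, trim a tilt with $D(\nu)\le\log n$ and $\sigma_\nu\le\sigma^\circ+\epsilon$. Let $k=\lceil n^{1-\rho}\rceil$, so that the trimmed tilt costs at most $\log k$.

Fix $U$ with $|U|<k$. Under a uniformly random automorphism of $L$, the expected overlap of the trimmed support with $U$ is at most $\rho^{-2}n^{-\rho}\log n$. This is less than one, by (4) and $n\ge1/\delta$. Some image of the trimmed tilt therefore avoids $U$, and it has the same cost and margin. Hence $\sigma^*\le\sigma^\circ+2\epsilon$. ∎
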